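# The Price of One Outlier in One-Shot Private Federated Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated clustering can be guided by a small dataset held on the server. Scott, Lampert and Saulpic (2025) show that, given several rounds of communication, it is enough for this dataset to contain a sample from each cluster among other, out-of-distribution points. We ask whether such data also allow clustering in a single round of noisy aggregation, and answer the question for mixtures of $k$ well-separated spherical Gaussians in $\mathbb R^d$.

If the server holds one sample per component and nothing else, $\tilde O(d^{3/2})$ client points suffice at a constant privacy budget. After one outlier is added, the necessary and sufficient number becomes $\tilde\Theta(d^{\lceil(4k-2)/3\rceil/2})$, roughly $d^{2k/3}$. This is also the sample complexity without any server data. With a polylogarithmic number of outliers per genuine sample, server data remain useless up to size about $d$, and then the requirement drops to polylogarithmically many client points. We also determine the dependence on the privacy budget. The lower bound holds for arbitrary client messages and noise, and covers robust multi-message shuffling.

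## 1 Introduction

Data that one would like to cluster are often spread over devices whose owners will not disclose them. Federated learning with differential privacy (DP) addresses this by showing the server only noisy sums of client messages. Every round of such sums requires contacting the clients again, so *one-shot* protocols, which use a single round, are especially attractive. One-shot federated clustering is well known without privacy (Dennis et al., 2021).

For private clustering of Gaussian mixtures, Scott et al. (2025) propose FedDP-KMeans. Its initialization takes three rounds: the server learns a projection, collects the clients' votes for its own projected data points, and averages the resulting clusters. Their analysis asks very little of the server data. These must include a sample from every component, but the remaining points can lie anywhere, because the votes reveal which points matter. The sample complexity is a polynomial in $d$ whose degree does not depend on $k$.

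Voting has to wait for the projection. Can the server data make this wait unnecessary? We show that the answer depends sharply on the number of outliers. Define

$$N=\min_{b\in\{k,\dots,2k-1\}}\ \max\Big\{d^{\,2k-1-b},\ \frac{d^{\,b/2}}{\varepsilon}\Big\}. \tag{1}$$

For constant $\varepsilon$, this is of order $d^{\lceil(4k-2)/3\rceil/2}$. Suppose that the server holds $s$ genuine samples per component and up to $r$ outliers. The table summarizes our results. In it, $R$ is a sufficiently large polylogarithmic bound on the norms of the means and on the inverse weights.

| Server data | Client points for one round |
|---|---|
| $r<s$ | $\tilde O(d^{3/2}/\varepsilon)$ |
| $r=s$, with $s$ at most polylogarithmic | $\tilde\Theta(N)$ |
| $r=R^2s$, with $s\le d/R^7$ | $\tilde\Theta(N)$ |
| $r=R^2s$, with $s\ge CR^4d$ | $\tilde O(1/\varepsilon)$ |
| none | $\tilde\Theta(N)$ |

For example, with $k=10$ and $s=1$, a single outlier raises the requirement from at most $d^{1.5}$ to $d^{6.5}$.

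Our contributions are the following.

- We find the exact number of outliers at which a small server dataset loses its value for one-shot clustering.
- We show that heavily contaminated server data have an all-or-nothing threshold at size about $d$.
- We give a one-shot protocol that needs no server data and attains (1). Releasing the usual $2k-1$ moment tensors with Gaussian noise would instead cost $d^{k-1/2}/\varepsilon$.
- We prove a matching lower bound. It splits the difference between two mixtures into a part hidden by sampling noise and a part hidden by privacy noise.

## 2 Background

**Gaussian mixtures.** Fix $k\ge3$. Each of $n$ clients holds an independent sample $x_j$ from $\sum_{i=1}^k w_i\,\mathcal N(\mu_i,I_d)$. The class $\mathcal M$ consists of the mixtures with

$$\|\mu_i\|\le R,\qquad w_i\ge 1/R,\qquad \|\mu_i-\mu_j\|\ge \Lambda/\sqrt{w_{\min}}\quad(i\ne j).$$

Taking $\Lambda$ to be a large multiple of $\sqrt k\log n$ gives the separation required by Scott et al.

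**Clustering goals.** Centers $\nu_1,\dots,\nu_k$ are *accurate* if, after relabeling, $\|\nu_i-\mu_i\|\le\Lambda/10$ for all $i$. They *resolve* the mixture if, after relabeling, each $\mathcal N(\mu_i,I)$ gives mass at least $0.9$ to the open Voronoi cell of $\nu_i$.

Accurate centers resolve the mixture. Indeed, every bisector bounding the cell of $\nu_i$ is at distance at least $0.3\Lambda$ from $\mu_i$, so a fresh sample is misassigned with probability at most $ke^{-\Lambda^2/25}$. Our upper bounds give accurate centers, and our lower bound rules out even resolving ones.

**Server data.** An *$(s,r)$-server dataset* is an unlabeled multiset $Q$ that consists of $s$ independent samples from each component and at most $r$ outliers. The outliers may depend on the mixture and on the genuine samples. The whole of $Q$ is independent of the client data.

**One-shot protocols.** Using $Q$ and its own coins, the server chooses randomized encoders $\phi_1,\dots,\phi_n:\mathbb R^d\to\mathbb R^D$, for any $D$, and the law of a noise vector $Z$. The encoders' coins and $Z$ are independent. The server receives

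$$Y=Z+\sum_{j=1}^n\phi_j(x_j)$$

and outputs $k$ centers.

The protocol is *private* if, for every choice made by the server and every set $J$ of at least $n/2$ clients, $Z+\sum_{j\in J}\phi_j(x_j)$ is $(\varepsilon,\delta)$-DP with respect to replacing one point. For deterministic encoders, this says only that $Y$ is DP. The definition also includes non-interactive local protocols. It includes multi-message shuffle protocols that remain private when half of the clients drop out, since a shuffled multiset is a sum of histograms.

Our algorithms use only the Gaussian mechanism. Messages are clipped to norm $B$, and $Z$ has independent Gaussian entries of standard deviation $2B\sqrt{2\ln(1.25/\delta)}/\varepsilon$ (Dwork and Roth, 2014).

**Conventions.** Throughout,

$$n\ge100,\quad 0<\varepsilon<1,\quad 0<\delta\le\tfrac1{100n},\quad k\le R\le d^{1/20},\quad \Lambda\ge C_0\sqrt{k+\log(R+s)},$$

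where $C_0$ is a large absolute constant. The letters $c,C$ denote positive constants that depend only on $k$ and may change between occurrences. The notations $\tilde O$ and $\tilde\Theta$ hide factors $(R\log(nd/\delta))^C$. Tensor norms are Frobenius norms unless marked otherwise.

## 3 Method

### 3.1 Project-and-Count

**Sketch.** The single round is spent on private PCA, as in the first step of FedDP-KMeans. If $r<s$, the outliers cannot imitate a whole cluster. The server's points can then vouch for one another, and client votes are unnecessary.

> **Algorithm 1: Project-and-Count**
> 1. Aggregate $x_jx_j^\top$ with the Gaussian mechanism. Let $\Pi$ project onto the top $k$ eigenvectors of the symmetrized result.
> 2. Set $\Delta=1+\sqrt k+\sqrt{2\ln(100ks)}$. Mark each point of $\Pi Q$ that has at least $s$ points of $\Pi Q$, itself included, within distance $2\Delta$.
> 3. Output a maximal set of marked points with pairwise distances above $6\Delta$.

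### 3.2 Traced-Moments

**Sketch.** Without reliable server data, clients must report on a subspace that nobody knows yet. They could send moment tensors of order up to $2k-1$, which the server would later restrict to the subspace. These messages have norm about $d^{k-1/2}$, so they require a great deal of noise.

Tracing out a pair of indices shrinks a message by a factor $\sqrt d$. It also multiplies the sampling error of each entry by $\sqrt d$. With $a$ traces we therefore need $n\gtrsim d^a$ and $n\gtrsim d^{(2k-1-a)/2}/\varepsilon$, and balancing these conditions gives (1). The traced moments still identify the means, because each trace lets an interpolating polynomial use a sphere through two points in place of a hyperplane through one.

**Details.** Let $H_j(x)$ be the Hermite tensor of order $j$ (Appendix A). Define the order-$\ell$ tensor $M_{a,\ell}(x)$ by

$$\langle T,M_{a,\ell}(x)\rangle=\langle I^{\otimes a}\otimes T,\ H_{2a+\ell}(x)\rangle .$$

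Its mean under $\mathcal N(\mu,I)$ is $\|\mu\|^{2a}\mu^{\otimes\ell}$. Let $b$ attain the minimum in (1), and put $a^*=2k-1-b$. Call $(a,\ell)$ *admissible* if $a\le a^*$ and $a+\ell\le b$.

> **Algorithm 2: Traced-Moments** (with tolerance $\tau=R^{-C}$)
> 1. Half of the clients send $x_jx_j^\top$. At the same time, the others send $M_{a,\ell}(x_j)$ for all admissible $(a,\ell)$. Each block is aggregated with its own Gaussian mechanism.
> 2. Compute $\Pi$ from the first block as in Algorithm 1. Let $u_1,\dots,u_k$ be an orthonormal basis of its range $U$.
> 3. For each admissible monomial $\chi(y)=\|y\|^{2a}\langle u_{i_1},y\rangle\cdots\langle u_{i_\ell},y\rangle$, let $\hat\chi$ be the inner product of the noisy average of $M_{a,\ell}$ with $u_{i_1}\otimes\dots\otimes u_{i_\ell}$.
> 4. Find a probability measure $\omega$ on $\{y\in U:\|y\|\le R\}$, with at most $k$ atoms, such that $|\int\chi\,d\omega-\hat\chi|\le\tau$ for all these $\chi$. Output its atoms.

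Both algorithms are private one-shot protocols, since each client takes part in exactly one Gaussian mechanism.

## 4 Theoretical analysis

We first state the guarantees of the two algorithms. They hold for every mixture in $\mathcal M$.

**Theorem 1.** *If $r<s$, then with $n=\tilde O(d^{3/2}/\varepsilon)$ clients, Algorithm 1 returns accurate centers with probability at least $3/4$.*

**Theorem 2.** *With $n=\tilde O(N)$ clients and no server data, Algorithm 2 returns accurate centers with probability at least $3/4$.*

Our main result shows that contaminated server data cannot improve on Theorem 2.

**Theorem 3.** *Let $s\ge1$, and assume one of the following:*

*(a) $r\ge s$ and $R\ge C(\Lambda s\log n)^2$;*

*(b) $r\ge R^2s$, $\ s\le d/R^7$ and $R\ge C(\Lambda\log n)^2$.*

*Suppose that a private one-shot protocol resolves every mixture in $\mathcal M$ with probability at least $3/4$, for every $(s,r)$-server dataset. Then $n\ge N/R^{C}$.*

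Theorem 1 and case (a) place the transition exactly between $r=s-1$ and $r=s$. The outliers in the proof of (a) are simply samples from one additional Gaussian. The restriction on $s$ in case (b) is tight up to powers of $R$:

**Theorem 4.** *If $s\ge CR^4d$ and $r\le R^2s$, there is a private one-shot protocol with $n=\tilde O(1/\varepsilon)$ clients that returns accurate centers with probability at least $3/4$.*

To prove Theorem 3, we place two mixtures along a hidden direction $v$. They nearly share $k-1$ means, and their remaining means lie at opposite ends. An outlier for one mixture is thus a genuine sample for the other. The weights make their first $2k-2$ moments agree. We then show that the aggregate cannot distinguish the two, even if $v$ is revealed as soon as the round is over.

Appendix B proves Theorems 1, 2 and 4. Appendix C proves Theorem 3.

## 5 Related Work

The closest work is Scott et al. (2025), from which we take the setting and the projection step. It builds on the central-model algorithm of Kamath et al. (2019) and the private PCA of Dwork et al. (2014). Bie et al. (2022) use public samples to learn mixtures with a trusted curator. None of these works bounds what one round of aggregation can do.

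Chang et al. (2021), Chaturvedi et al. (2022) and Dupré la Tour et al. (2024) approximate the $k$-means *cost* privately in one round. Such guarantees do not identify the components in our regime, where a single center at the origin is already a $(1+O(R^2/d))$-approximation. Private compressive learning (Chatalic et al., 2022) releases one noisy linear sketch, so Theorem 3 applies to it.

Interaction is known to be necessary for some supervised tasks under local privacy (Daniely and Feldman, 2019; Dagan and Feldman, 2020), and the latter paper uses moment matching. Afzali et al. (2026) prove a non-interactive local lower bound for univariate mixtures that is quadratic in the number of components. Beimel et al. (2020) separate one round of shuffling from two on a combinatorial problem. We know of no earlier bound for private clustering of separated mixtures whose exponent in $d$ grows with $k$.

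Several of our tools are borrowed.

- Replacing clients one at a time, and treating clients with uninformative data as noise, follows Balcer et al. (2021) and Cheu and Ullman (2021). On our instances, this argument alone gives only $d^{k/2}/\varepsilon$.
- Hiding matched moments along a random direction follows Diakonikolas et al. (2017); see also Diakonikolas et al. (2023).
- The role of $2k-1$ moments is classical. Wu and Yang (2020) and Doss et al. (2023) give estimators based on it.
- The information carried by the norm of a sample also matters for single-index models (Joshi et al., 2025).
- The list construction in Theorem 4 is standard in list-decodable estimation (Diakonikolas et al., 2018).

The new ingredients are the trade-off between the two sources of noise and the analysis of encoders that depend on contaminated server data.

## 6 Conclusion

Outliers in the server data are nearly harmless when clients can vote in a later round. In a single round, one outlier can remove the whole benefit of these data, and the sample complexity is then given by (1).

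Our bounds treat $k$ as fixed. The upper bounds assume identity covariances, so the exponent may be larger when covariances are unknown. The hard mixtures have unequal, inverse-polylogarithmic weights, and we leave equal weights open. We also do not claim that the exponent $3/2$ in Theorem 1 is optimal.

## A Technical preliminaries

Let $\gamma=\mathcal N(0,I_d)$. Norms and inner products of functions are taken with respect to $\gamma$. The density of $\mathcal N(y,I)$ relative to $\gamma$ is

$$e_y(x)=e^{\langle y,x\rangle-\|y\|^2/2}=\sum_{j\ge0}\frac{\langle y^{\otimes j},H_j(x)\rangle}{j!}.$$

This defines the symmetric tensors $H_j$, and the series converges in $L^2(\gamma)$. We use the following standard facts (Janson, 1997).

**(H1)** For $j\ge1$, $H_j$ has mean zero. For every tensor $T$, $\|\langle T,H_j\rangle\|_2\le\sqrt{j!}\,\|T\|$. By duality, $\|\mathbb E_\gamma[fH_j]\|\le\sqrt{j!}\,\|f\|_2$.

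**(H2)** For symmetric $T$, $\ \langle T,H_j(\mu+z)\rangle=\sum_i\binom ji\langle T,\mu^{\otimes i}\otimes H_{j-i}(z)\rangle$.

**(H3)** A polynomial $f$ of degree $j$ in independent Gaussians satisfies $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for $q\ge2$. By Minkowski's inequality, this extends to vector-valued $f$.

We also use that a $d\times m$ standard Gaussian matrix has operator norm at most $\sqrt d+\sqrt m+t$, except with probability $e^{-t^2/2}$.

**Lemma 5 (private PCA).** *Let $d>k$, $\|\mu_i\|\le R$, $w_i\ge1/R$ and $0<\xi\le1$. With $\tilde O(d^{3/2}/(\varepsilon\xi^4))$ clients, Step 1 of Algorithm 1 gives $\max_i\|\mu_i-\Pi\mu_i\|\le\xi$ with probability at least $0.95$.*

*Proof.* Clip at $B=(R+\sqrt d+\sqrt{2\ln(100n)})^2$. With probability $0.99$, no message is altered. Let $S=\sum_iw_i\mu_i\mu_i^\top$, and let $\hat S$ be the symmetrized noisy average minus $I$.

The samples are $O(R)$-subgaussian. For $n\ge d$, their empirical second moment therefore has expected operator-norm error $\tilde O(\sqrt{d/n})$ (Vershynin, 2018, Theorem 4.7.1). Including the privacy noise, with probability $0.95$ we have

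$$\zeta:=\|\hat S-S\|_{\rm op}=\tilde O\big(\sqrt{d/n}+d^{3/2}/(\varepsilon n)\big).$$

Since $S$ has rank at most $k$, Weyl's inequality gives $\lambda_{k+1}(\hat S)\le\zeta$. Every unit vector $y$ with $\Pi y=0$ thus satisfies $w_i\langle y,\mu_i\rangle^2\le y^\top Sy\le2\zeta$. Hence $\|\mu_i-\Pi\mu_i\|^2\le2R\zeta\le\xi^2$. ∎

## B Part 1: Upper bounds

### B.1 Proof of Theorem 1

Apply Lemma 5 with $\xi=1$. The genuine server samples are independent of $\Pi$. By Gaussian concentration in dimension $k$, with probability $0.99$ each of them projects to within $\Delta$ of its own mean.

All genuine points are then marked. Since $r<s$, every marked point is within $2\Delta$ of a genuine one, and so within $3\Delta\le\Lambda/10$ of a mean. Marked points near the same mean are at most $6\Delta$ apart, while those near different means are more than $6\Delta$ apart. The output therefore contains exactly one marked point near each mean. ∎

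### B.2 Proof of Theorem 2

**Lemma 6 (interpolation).** *Let $z,y_1,\dots,y_{2k-1}\in U$ have norm at most $R$, with $\|z-y_i\|\ge1$ for all $i$. There is a linear combination $f$ of admissible monomials, with coefficients of total absolute value at most $R^C$, such that $f(y_i)=0$ for all $i$ and $|f(z)|\ge4^{-b}$.*

*Proof.* Since $2k-1=2a^*+(b-a^*)$, we can divide the $y_i$ into $a^*$ pairs and $b-a^*$ singletons. For each group we choose a factor that vanishes on it and has absolute value at least $1/4$ at $z$.

For a singleton $y$, take $x\mapsto\langle x-y,z-y\rangle$. For a pair $y,y'$, let $z'$ be the projection of $z$ onto a line in $U$ through both points, and put $h=\|z-z'\|$.

- If $h\ge1/2$, take $\langle x-z',z-z'\rangle$.
- If $h<1/2$, take $\langle x-y,x-y'\rangle$. Its value at $z$ is $h^2\pm\|z'-y\|\|z'-y'\|$, which has absolute value at least $(1-h^2)-h^2\ge1/2$.

Let $f$ be the product of these $b$ factors. Each factor is a combination of $1$, the $\langle u_i,x\rangle$ and $\|x\|^2$, with coefficients $O(R^2)$. At most $a^*$ factors involve $\|x\|^2$, so expanding the product gives only admissible monomials. ∎

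Theorem 2 follows from the next lemma, which does not use the assumption $R\le d^{1/20}$.

**Lemma 7.** *Let $d>k$, $\|\mu_i\|\le R$ and $w_i\ge1/R$, and let the means be at least $5$ apart. With $n=\tilde O(N)$, Algorithm 2 returns centers satisfying $\|\nu_i-\mu_i\|\le2$ for all $i$, with probability at least $0.85$.*

*Proof.* **Estimating the moments.** We have $\|I^{\otimes a}\otimes T\|=d^{a/2}\|T\|$, and symmetrization does not increase norms. By (H1) and (H2), under each component,

$$\mathbb E\,M_{a,\ell}=\|\mu_i\|^{2a}\mu_i^{\otimes\ell},\qquad \mathbb E\langle T,M_{a,\ell}\rangle^2\le R^Cd^a\|T\|^2 .$$

Summing over the $d^\ell$ entries and over admissible $(a,\ell)$, the whole message has expected squared norm at most $R^Cd^b$. Apply (H3) with $q=\ln(100n)$ and Markov's inequality. For a suitable $B=\tilde O(d^{b/2})$, no message is clipped with probability $0.99$.

The second block is independent of $\Pi$. Given $\Pi$, the unclipped version of $\hat\chi$ is therefore unbiased for $\sum_iw_i\chi(\mu_i)$, with standard deviation

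$$\tilde O\Big(\sqrt{d^{a^*}/n}+\frac{d^{b/2}}{\varepsilon n}\Big).$$

There are at most $C$ monomials. For $n=\tilde O(N)$, Chebyshev's inequality makes all errors at most $\tau/4$ with probability $0.95$.

Since $k\ge3$, we have $N\ge d^{3/2}/\varepsilon$. Each $\chi$ is $R^C$-Lipschitz on the ball of radius $R$. Lemma 5 with $\xi=\tau R^{-C}$ thus gives $|\chi(\mu_i)-\chi(\Pi\mu_i)|\le\tau/4$ with probability $0.95$. It follows that $\omega^*=\sum_iw_i\delta_{\Pi\mu_i}$ is feasible in Step 4, with slack $\tau/2$. In particular, a search over a grid of size $R^C$ finds a feasible $\omega$.

**Identifying the means.** Suppose that some $z=\Pi\mu_i$ is at distance more than $1$ from every atom of $\omega$. Apply Lemma 6 to the other $k-1$ projected means and the atoms of $\omega$, repeating atoms if there are fewer than $k$. Then

$$4^{-b}/R\le w_i|f(z)|=\Big|\int f\,d(\omega^*-\omega)\Big|\le2\tau R^{C}.$$

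The constant here comes from Lemma 6 and does not depend on $\tau$. Choosing $\tau$ to be a small enough power of $1/R$ gives a contradiction. Each $\mu_i$ is therefore within $2$ of an atom, and separation makes these atoms distinct. ∎

### B.3 Proof of Theorem 4

Put $K=\lceil2R^2\rceil$, so that $|Q|\le Ks$, and let $\beta=1/(10K)$. Call $y\in\mathbb R^d$ *plausible* if some $s$-element subset $Q_y\subseteq Q$ has empirical measure within $\beta$ of $\mathcal N(y,I)$ on every halfspace. Halfspaces have VC dimension $d+1$, and $s\ge Cd/\beta^2$. So all the true means are plausible with probability $0.99$.

Suppose that plausible points $y,y'$ are at distance at least $\Delta'=\sqrt{8\ln(1/\beta)}$. Each of $Q_y$ and $Q_{y'}$ has at most $2\beta s$ points on the far side of the bisector, so $|Q_y\cap Q_{y'}|\le4\beta s$. If there were $2K$ plausible points at pairwise distance at least $\Delta'$, we would get

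$$|Q|\ge2Ks-\tbinom{2K}2\,4\beta s>Ks,$$

which is false. A maximal $\Delta'$-separated set of plausible points therefore lies in a subspace $E$ of dimension $2K$, and every mean is within $\Delta'$ of $E$.

The server computes $E$ from $Q$ alone, possibly in exponential time. It then runs Algorithm 2 on the projections of the client points onto $E$. The projected means are at least $\Lambda-2\Delta'\ge5$ apart. In dimension $2K$, Lemma 7 needs $\tilde O(1/\varepsilon)$ clients, and the final error is at most $\Delta'+2\le\Lambda/10$. ∎

## C Part 2: The lower bound

Set $\eta^2=c/(s\log n)$ in case (a) and $\eta^2=c/\log n$ in case (b), with $c$ small. In both cases the hypothesis gives $R\ge C\Lambda^2/\eta^4$, with $C$ as large as we need. Let $V=\{v:1/2\le\|v\|\le2\}$.

### C.1 Two mixtures that nearly share all but one mean

**Lemma 8.** *There are nodes $\theta_1<\dots<\theta_{2k}$ in $[-R/2,R/2]$, a probability measure $\pi$ on the odd-indexed nodes, and a probability measure $\pi'$ on the even-indexed nodes, with these properties.*

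1. *The moments of $\pi$ and $\pi'$ agree up to order $2k-2$.*
2. *$\theta_{2i+1}-\theta_{2i}\le\eta$ for $1\le i<k$.*
3. *$\theta_3=0$ and $\theta_2=-\eta^2$, and $\pi(\theta_3),\pi'(\theta_2)\ge0.99$.*
4. *For $v\in V$, the mixtures with $\gamma$-densities $p_v=\int e_{\theta v}\,d\pi(\theta)$ and $p'_v=\int e_{\theta v}\,d\pi'(\theta)$ belong to $\mathcal M$, and no $k$ centers resolve both.*

*Proof.* Let $L=C'\Lambda^2/\eta^2$, with $C'$ a large constant depending on $k$. Put

- $\theta_{2i+1}=(i-1)L$ for $0\le i<k$;
- $\theta_2=-\eta^2$, and $\theta_{2i}=\theta_{2i+1}-\eta$ for $2\le i<k$;
- $\theta_{2k}=(k-1)L$.

The numbers $\alpha_i=\prod_{j\ne i}(\theta_i-\theta_j)^{-1}$ alternate in sign. By Lagrange interpolation, $\sum_i\alpha_i\theta_i^j=0$ for $0\le j\le2k-2$. The case $j=0$ shows that the $|\alpha_i|$ have the same total over odd and over even indices. Dividing by this total defines $\pi$ and $\pi'$, and properties 1 and 2 hold.

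Up to factors depending only on $k$, the quantity $L^{2k-2}|\alpha_i|$ equals $\eta^{-2}$ for $i\in\{2,3\}$, equals $1/L$ for $i\in\{1,2k\}$, and equals $1/\eta$ otherwise. So $\theta_2$ and $\theta_3$ have mass at least $1-C\eta$, which gives property 3. Also, $w_{\min}\ge c\eta^2/L\ge1/R$. Within either mixture, the means are at least $L/4$ apart, and $L/4\ge\Lambda/\sqrt{w_{\min}}$ by the choice of $C'$. Both mixtures therefore belong to $\mathcal M$.

Suppose that some centers resolve both. For $0\le i<k$, let $G_i$ be the cell assigned to the component at $\theta_{2i+1}v$. For $1\le i<k$, the component at $\theta_{2i}v$ is within total variation distance $\eta$ of that component, so its cell is also $G_i$. This leaves $G_0$ for the component at $\theta_{2k}v$.

Since $G_0$ is convex, $\theta\mapsto\mathcal N(\theta v,I)(G_0)$ is log-concave by Prékopa's theorem. It is at least $0.9$ at $\theta_1$ and at $\theta_{2k}$, and hence also at $\theta_3$. But the component at $\theta_3v$ gives mass at least $0.9$ to the disjoint cell $G_1$, a contradiction. ∎

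### C.2 Splitting the difference

Put $\rho=R^2/\sqrt d$. Call a Gaussian law $\mathcal N(u,\Sigma)$ *diffuse* if

$$\|u\|\le\rho,\qquad\|\Sigma\|_{\rm op}\le R^2/d,\qquad\operatorname{tr}\Sigma\le2.$$

These conditions imply $\|\Sigma\|\le\rho$ and $\|\Sigma^{1/2}\|_{\rm op}\le\rho$. A diffuse law will describe what the server knows about $v$ when it chooses the encoders.

**Lemma 9.** *Let $v$ have a diffuse law, and let $k\le b\le2k-1$. Then $p_v-p'_v=g_v+g'_v$, where:*

1. *$g_v(x)$ is a polynomial in $(x,v)$ of degree at most $3b$, with $\mathbb E_\gamma g_v=0$ and $(\mathbb E_v\|g_v\|_2^2)^{1/2}\le R^C\rho^{2k-b}$. If $b=k$, then $g_v=0$.*
2. *For every fixed $f\in L^2(\gamma)$, $\ \mathbb E_v|\langle f,g'_v\rangle|\le R^C\rho^b\|f\|_2$.*

*Proof.* Write $v=u+Az$, with $A=\Sigma^{1/2}$ and $z\sim\gamma$. Compare the terms of degree $j$ in $y$ in the identity

$$e^{\langle v,y\rangle}=e^{\langle u,y\rangle}\,e^{y^\top\Sigma y/2}\,e_{Ay}(z).$$

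This shows that $v^{\otimes j}/j!$ is the symmetrization of $\sum_{h+2a+\ell=j}T_{h,a,\ell}$, where

$$T_{h,a,\ell}=\frac{u^{\otimes h}\otimes\Sigma^{\otimes a}\otimes A^{\otimes\ell}H_\ell(z)}{h!\;2^aa!\;\ell!}.$$

For each triple, write $j=h+2a+\ell$ and $i=h+a+\ell$, so that $j\le2i$. Let $m_j=\int\theta^j\,d(\pi-\pi')$. Then $|m_j|\le2R^j$, and Lemma 8 gives

$$p_v-p_v'=\sum_{j\ge2k-1}\ \sum_{h+2a+\ell=j}m_j\langle T_{h,a,\ell},H_j\rangle .$$

Let $g_v$ collect the terms with $i<b$, and let $g'_v$ collect the rest.

**Terms with $i<b$.** These have $2k-1\le j\le2b-2$. There are at most $C$ of them, and none if $b=k$. Each has $a=j-i\ge2k-b$. Applying (H1) entry by entry gives

$$\mathbb E\|A^{\otimes\ell}H_\ell(z)\|^2\le\ell!\,(\operatorname{tr}\Sigma)^\ell\le C.$$

Hence $(\mathbb E\|T_{h,a,\ell}\|^2)^{1/2}\le C\rho^{2k-b}$. Another application of (H1) proves the first claim.

**Terms with $i\ge b$.** Let $F_j=\mathbb E_\gamma[fH_j]$. Contract $F_j$ with $u^{\otimes h}\otimes\Sigma^{\otimes a}$, and apply $A$ to each remaining index. The result has norm at most $\rho^i\sqrt{j!}\,\|f\|_2$. By (H1) in the variable $z$,

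$$\mathbb E_v|\langle T_{h,a,\ell},F_j\rangle|\le\frac{\sqrt{j!\,\ell!}}{h!\,2^aa!\,\ell!}\,\rho^i\|f\|_2\le3^{j/2}\rho^i\|f\|_2 .$$

The last step uses $j!\le3^jh!\,(2a)!\,\ell!$ and $(2a)!\le4^a(a!)^2$.

After multiplication by $m_j$, each term contributes at most $2(3R^2\rho)^i\|f\|_2$. At most $3^i$ triples share a value of $i$, and $9R^2\rho\le1/2$ because $R\le d^{1/20}$. The sum over $i\ge b$ is thus at most $4(9R^2\rho)^b\|f\|_2$. ∎

### C.3 The aggregate cannot distinguish the mixtures

**Lemma 10.** *Fix private encoders and noise, and let $v$ have a diffuse law. Let $T(v)$ be the total variation distance between the laws of $Y$ when the clients sample from $p_v$ and from $p'_v$. If $n\le N/R^C$ for a large enough $C$, then $\mathbb E[T(v)\mathbf 1_{v\in V}]\le0.1$.*

*Proof.* Let $b$ be the smallest integer in $[k,2k-1]$ with $d^{b/2}/\varepsilon\ge N$. It exists because $2k-1$ qualifies. If $b>k$, the term for $b-1$ in (1) shows that $d^{2k-b}\ge N$. Apply Lemma 9 with this $b$. We move from $p_v$ to $p'_v$ through an intermediate density $\tilde p_v$.

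**Step 1: the part hidden by sampling noise.** Let $\hat g_v$ be $g_v\mathbf 1_{|g_v|\le0.1}$ minus its $\gamma$-mean, and put $\tilde p_v=p_v-\hat g_v$. Lemma 8(3) gives $p_v\ge0.99$, while $|\hat g_v|\le0.2$. So $\tilde p_v$ is a probability density with $\tilde p_v\ge3/4$, and

$$\chi^2(\tilde p_v\,\|\,p_v)\le2\|g_v\|_2^2 .$$

By Pinsker's inequality, the laws of $n$ samples from $p_v$ and from $\tilde p_v$ are within total variation distance $\sqrt n\,\|g_v\|_2$. This is zero if $b=k$. Otherwise its expectation is at most $\sqrt n\,R^C\rho^{2k-b}\le R^C\sqrt{n/N}$.

**Step 2: the remaining difference.** Put

$$\psi_v=\tilde p_v-p'_v=g'_v+(g_v-\hat g_v).$$

As a difference of probability densities, $\psi_v$ has mean zero and $\|\psi_v\|_1\le2$. Since $g_v$ has mean zero,

$$\|g_v-\hat g_v\|_1\le2\,\|g_v\mathbf 1_{|g_v|>0.1}\|_1\le2\cdot10^{b-1}\,\mathbb E_\gamma|g_v|^b .$$

Apply (H3) jointly in $(x,z)$, and use $2k-b\ge1$. The expectation over $v$ of the right side is then at most $R^C\rho^b$. Together with Lemma 9(2), this gives

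$$\mathbb E_v|\langle f,\psi_v\rangle|\le R^C\rho^b\,\|f\|_\infty\qquad\text{for every fixed bounded }f. \tag{2}$$

**Step 3: most clients carry no information.** For $v\in V$, we have $p'_v\ge0.99\,e_{\theta_2v}$ and $\|\theta_2v\|\le2\eta^2$. So $p'_v(x)\ge3/4$ unless $\langle\theta_2v,x\rangle<-1/4$. This exception has $\gamma$-probability at most $e^{-1/(128\eta^4)}\le n^{-3}$.

Let $p''_v$ be $3/4$ plus the multiple of $(p'_v-3/4)_+$ that makes it a probability density. Then $p''_v\ge3/4$, and its total variation distance from $p'_v$ is $\mathbb E_\gamma(3/4-p'_v)_+\le n^{-3}$.

We now switch the clients from $\tilde p_v$ to $p'_v$, one at a time. To bound the effect of switching client $j$, first replace $p'_v$ by $p''_v$ for all other clients. This costs at most $2n^{-2}$.

Every other client now has density at least $3/4$. We may therefore let it sample from $\gamma$ with probability $3/4$, and from a residual law otherwise. Let $J$ consist of $j$ and the clients that sample from $\gamma$. The law of $J$ does not depend on $v$, and Hoeffding's inequality gives $\Pr[|J|<n/2]\le e^{-n/8}$.

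**Step 4: the part hidden by privacy noise.** Fix $J$ with $|J|\ge n/2$. Let $K_x$ be the law of $Z+\sum_{i\in J}\phi_i(x_i)$ when $x_j=x$. This kernel does not depend on $v$. By privacy, $K_x$ and $K_0$ are $(\varepsilon,\delta)$-indistinguishable. The messages from outside $J$ only add an independent vector, so the switch changes the law of $Y$ by at most

$$\tfrac12\Big\|\int\psi_v(x)K_x\,d\gamma(x)\Big\|_1 .$$

Take the density at $y$ of the absolutely continuous part of $K_x$ with respect to $K_0$. Clip it to $[e^{-\varepsilon},e^\varepsilon]$, and write the result as $1+f_y(x)$. Then $|f_y(x)|\le2\varepsilon$. Indistinguishability implies that $K_x$ differs from the measure $(1+f_y(x))K_0(dy)$ by at most $2\delta$ in $L^1$. Since $\psi_v$ has mean zero and $\|\psi_v\|_1\le2$, the last display is at most

$$2\delta+\tfrac12\int|\langle f_y,\psi_v\rangle|\,K_0(dy).$$

By (2), its expectation over $v$ is at most $2\delta+\varepsilon R^C\rho^b\le2\delta+R^C/N$.

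Adding Step 1 and the $n$ switches, we obtain

$$\mathbb E[T(v)\mathbf 1_{v\in V}]\le R^C\Big(\sqrt{\tfrac nN}+\tfrac nN\Big)+2n\delta+\frac2n+ne^{-n/8}.$$

The last three terms sum to less than $0.05$. The first is at most $0.05$ under the assumption on $n$. ∎

### C.4 Server data that fit both mixtures

**Lemma 11.** *In either case of Theorem 3, there is a joint law of $v$ and a list of points $Q^*$ with these properties.*

1. *$\Pr[v\in V]\ge0.99$.*
2. *Given $v\in V$, the multiset $Q^*$ is within total variation distance $0.01$ of an $(s,r)$-server dataset for $p_v$, and also of one for $p'_v$.*
3. *With probability at least $0.99$ over $Q^*$, the conditional law of $v$ is bounded by twice a diffuse law.*

*Proof in case (a).* Draw $v\sim\mathcal N(0,I/d)$. Property 1 holds because $d\ge R^{20}$ is large. Let $Q^*$ list $s$ samples from $\mathcal N(\theta_iv,I)$ for each of the $k+1$ indices $i\in\{1,3,\dots,2k-1\}\cup\{2k\}$.

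For $p_v$, this is a server dataset whose outliers are the samples at $\theta_{2k}$. For $p'_v$, regard the samples at $\theta_1$ as the outliers. For $1\le i<k$, the samples at $\theta_{2i+1}$ have means within $2\eta$ of $\theta_{2i}v$. Correcting these means changes the law by at most $\eta\sqrt{ks}\le0.01$, which proves property 2.

Let $\Theta=s\sum_i\theta_i^2\le R^3$, where the sum is over the same $k+1$ indices. Given the ordered list $Q^*$, the law of $v$ is $\mathcal N(u,I/(d+\Theta))$ for some $u=u(Q^*)$. By the law of total variance,

$$\mathbb E\|u\|^2=1-\frac d{d+\Theta}\le\frac{R^3}d .$$

Markov's inequality gives $\|u\|\le\rho$, except with probability $1/R\le0.01$. This proves property 3.

*Proof in case (b).* Here we hide the genuine samples inside one elongated Gaussian. Put

$$\kappa=R^{-2},\qquad\lambda=(1+2\kappa)d,\qquad m=\lfloor R^2s\rfloor\le d/R^5,$$

and let $W=\{v:1-3\kappa\le\|v\|^2\le1-\kappa\}$. Draw $v$ with density proportional to

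$$\mathbf 1_W(v)\,e^{-\lambda\|v\|^2/2}\,(1-\|v\|^2)^{-m/2}.$$

Property 1 holds because $W\subseteq V$. Let $Q^*$ be the $d\times m$ matrix whose columns are independent samples from $\mathcal N(0,(I-vv^\top)^{-1})$.

Along $v$, each column has variance $\sigma^2=1/(1-\|v\|^2)\in[R^2/3,R^2]$. In all orthogonal directions it is standard. The density of any $\mathcal N(\theta_iv,I)$ relative to the law of a column is therefore at most

$$\sigma\exp\Big(\frac{R^2}{2(\sigma^2-1)}\Big)\le8R .$$

For either mixture, run rejection sampling on an infinite sequence of such columns. It produces $s$ independent samples from each component, using at most $8Rks$ columns in expectation. With probability $0.99$, it finishes within the first $m$ columns. Regarding the unused columns among these as outliers proves property 2.

The prior was chosen to cancel the normalizing factor of the likelihood. So the conditional density of $v$ is proportional to

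$$\mathbf 1_W(v)\exp\big(-\tfrac12v^\top(\lambda I-Q^*Q^{*\top})v\big).$$

Separate $Q^*$ into its parts along $v$ and orthogonal to $v$. By Markov's inequality and the Gaussian matrix bound, with probability $0.99$,

$$\|Q^*\|_{\rm op}^2\le200mR^2+(\sqrt d+\sqrt m+4)^2\le\big(1+O(R^{-5/2})\big)d\le(1+\kappa)d .$$

On this event, $\Sigma=(\lambda I-Q^*Q^{*\top})^{-1}$ is positive definite. At least $d-m$ of its eigenvalues equal $1/\lambda$, and all of them are at most $1/(\kappa d)=R^2/d$. Hence $\operatorname{tr}\Sigma=1-2\kappa+O(R^{-3})$, and $\mathcal N(0,\Sigma)$ is diffuse.

Under $\mathcal N(0,\Sigma)$, the variable $\|v\|^2$ has mean $\operatorname{tr}\Sigma$ and variance $2\|\Sigma\|^2\le4R^2/d\le4R^{-18}$. By Chebyshev's inequality, $W$ has probability at least $1/2$. The conditional law of $v$ is $\mathcal N(0,\Sigma)$ conditioned on $W$, which proves property 3. ∎

### C.5 Proof of Theorem 3

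Suppose that $n\le N/R^C$, with $C$ as in Lemma 10. Draw $(v,Q^*)$ as in Lemma 11, and give the server the multiset $Q^*$. Let $T$ be the total variation distance between the laws of $Y$ under $p_v$ and $p'_v$, conditional on $v$, $Q^*$ and the server's coins.

For $v\in V$, Lemma 11(2) shows that the protocol succeeds with probability at least $0.74$ under each mixture. By Lemma 8(4), no output succeeds for both. Therefore $\mathbb E[T\mid v]\ge0.48$ on $V$, and

$$\mathbb E[T\mathbf 1_{v\in V}]\ge0.99\cdot0.48>0.47 .$$

On the other hand, fixing $Q^*$ and the server's coins fixes the encoders and the law of the noise. The coins are independent of $(v,Q^*)$, so Lemma 11(3) and Lemma 10 give

$$\mathbb E[T\mathbf 1_{v\in V}]\le0.01+2\cdot0.1=0.21 .$$

The two bounds contradict each other. Hence $n>N/R^C$. ∎
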